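# On-Policy Advantage Errors and the Global Optimality of Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic trained with *differential eligibility vectors* (DEV) fits the advantage function in mean square under the current policy. We determine what this kind of accuracy is worth for control. If the on-policy error stays below $\varepsilon$, natural actor-critic started from the uniform policy comes within $\tilde O(\varepsilon^{\alpha})$ of the optimal value in every discounted problem, where
$$\alpha=\min\Big\{1,\ \frac{2\log(1/\gamma)}{\log(|\mathcal A|/\gamma)}\Big\}.$$
This needs no assumption on coverage, transfer error or the Fisher matrix, and no deterministic method that learns only through such critics has a better exponent. When the initial distribution covers the states visited by an optimal policy, the loss is linear in $\varepsilon$. The worst-case constant is then $|\mathcal A|^{1/(2(1-\gamma))}$, up to polynomial factors. Finally, we show that reweighted DEV with a heavy-tailed actor make this constant polynomial, while all sampling remains on-policy.

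## 1 Introduction

A critic is trained to be accurate on average, but it is used to choose actions. Melo (2011) addressed this mismatch with differential eligibility vectors, which subtract from each feature its mean over the actions. With $\lambda=1$, the resulting temporal-difference algorithm computes the on-policy projection of the advantage function. It can therefore serve as the critic in natural actor-critic (Kakade 2001; Peters, Vijayakumar, and Schaal 2005). That work leaves open whether a small projection error leads to a good *policy*.

The difficulty is that the actor controls the distribution under which the critic is accurate. Once an action becomes unlikely, the critic may be arbitrarily wrong about it and about everything that follows it. Global guarantees with function approximation avoid this feedback by assumption or by added exploration. Agarwal et al. (2021) bound the error under the distribution of the optimal policy, or restart from an exploratory distribution over states and actions. Other analyses assume excited features (Abbasi-Yadkori et al. 2019), a non-degenerate Fisher matrix and a small transfer error (Liu et al. 2020), or bounded density ratios along the iterates (Yuan et al. 2023).

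In this paper we analyze the feedback itself. We obtain what is, to our knowledge, the first global guarantee for natural actor-critic whose only hypothesis on the iterates is a small on-policy error, and we prove that its exponent is optimal. We then show that state coverage makes the loss linear in the error, with a constant that is necessarily exponential in the horizon for the softmax actor. A change of actor and eligibility vector removes the exponential. The critic errors may be biased and adversarial throughout.

## 2 Background

Consider a Markov decision problem (MDP) with a Borel state space $\mathcal X$, a set $\mathcal A$ of $m\ge2$ actions, rewards $r(x,a)\in[0,1]$ and discount $0<\gamma<1$. Put $H=1/(1-\gamma)$. A policy $\pi$ has value, action-value and advantage functions $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$. Given an initial distribution $\mu$, let
$$J(\pi)=\mathbb E_{X\sim\mu}V^\pi(X),\qquad d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P_\pi[X_h\in\cdot\,].$$
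We fix a deterministic optimal policy $a^*$ and write $V^*$, $J^*$, $d^*$ and $\mathbb E_*$ for the corresponding quantities and expectations.

### Actors

An actor accumulates the estimates $\hat Q_t$ of a critic in a preference function:
$$\dot F_t(x,a)=\hat Q_t(x,a).\tag{1}$$
We assume that $F_0$ is bounded and that, on bounded time intervals, $t\mapsto\hat Q_t$ is bounded and piecewise continuous in the supremum norm. Discrete updates correspond to a piecewise constant $\hat Q_t$. The policy is given by one of two rules:
$$\pi_t(x,a)\propto e^{F_t(x,a)}\quad\text{(softmax)},\qquad \pi_t(x,a)=\frac{4}{(\nu_t(x)-F_t(x,a))^2}\quad\text{(inverse-square)}.$$
Here $\nu_t(x)>\max_aF_t(x,a)$ normalizes the probabilities. The second rule comes from the bandit literature (Audibert and Bubeck 2009) and corresponds to a Tsallis entropy. In both cases, differentiation gives
$$\dot\pi_t=g_t\,(\hat Q_t-\langle\hat Q_t\rangle),\qquad \langle f\rangle(x)=\frac{\sum_ag_t(x,a)f(x,a)}{\sum_ag_t(x,a)},\tag{2}$$
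with $g_t=\pi_t$ for softmax and $g_t=\pi_t^{3/2}$ for inverse-square.

Write $V_t,Q_t,A_t,d_t$ for the quantities associated with $\pi_t$. The *on-policy error* $\varepsilon_t$ is defined by
$$e_t=\hat Q_t-Q_t-\langle\hat Q_t-Q_t\rangle,\qquad s_t(x)^2=\sum_ag_t(x,a)e_t(x,a)^2,\qquad \varepsilon_t^2=\mathbb E_{X\sim d_t}s_t(X)^2.\tag{3}$$
For softmax, $\varepsilon_t$ is the root mean square error of the estimated advantage under the current policy. For inverse-square it is at most that quantity, since $g_t\le\pi_t$ and centering minimizes a weighted sum of squares. Errors that depend only on the state do not count.

### Differential Eligibility Vectors

With bounded features $\phi$, take $F=\phi^\top\omega$ and $\hat Q=\phi^\top\theta$, so that (1) reads $\dot\omega=\theta$. Let
$$\psi(x,a)=\frac{g(x,a)}{\pi(x,a)}\big(\phi(x,a)-\langle\phi\rangle(x)\big).$$
The *DEV critic* is the minimum-norm solution of
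$$\mathbb E_{X\sim d^\pi,\,A\sim\pi(X)}\big[\psi(X,A)\big(Q^\pi(X,A)-\phi(X,A)^\top\theta\big)\big]=0.\tag{4}$$
This is the normal equation for minimizing the error (3).

For softmax, $\psi$ is Melo's vector, (4) is his limit equation for $\lambda=1$ with states weighted by $d^\pi$, and (1) is natural actor-critic. For inverse-square, $\psi=\sqrt\pi\,(\phi-\langle\phi\rangle)$ is a *reweighted* DEV. It is still bounded and has zero mean over the actions.

With the DEV critic, $J(\pi_t)$ never decreases (Lemma 6). Any bound that we prove at time $T$ then holds for as long as the solution exists. For finite $\mathcal X$ it exists forever, because weighted least-squares solutions with a fixed design and bounded targets are bounded uniformly in the weights (Stewart 1989).

## 3 Advantage Approximation for Control

We first illustrate how an accurate critic can mislead the actor. We then bound the damage in general.

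### A Limitation of On-Policy Critics

**Example 1.** There are four states, $\mu$ is uniform, and $0<\eta\le1/(2H)$.

- In $x_1$ the reward is zero. Action 1 leads to $x_2$ and the other actions lead to $x_3$.
- State $x_2$ is absorbing. Action 1 pays 1 and the others pay 0.
- State $x_3$ is absorbing and every action pays $\gamma$.
- In $x_4$, action 1 pays 0 and the others pay $H\eta$. All actions lead to $x_3$.

There are two features, both zero unless $a=1$:
$$\phi_1(x,1)=\mathbf 1\{x=x_1\}+\eta\mathbf 1\{x=x_4\},\qquad \phi_2(x,1)=\mathbf 1\{x=x_2\}.$$
Action 1 is optimal in $x_1$, but it looks poor until the actor has learned what to do in $x_2$. Meanwhile, softmax makes its probability exponentially small in $H$. From then on, the tiny overlap with $x_4$ determines $\theta_1$, and the action may never recover. ◇

### Global Optimality without Coverage

For the softmax actor, define
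$$K=\sup_x\mathbb E_*\Big[\sum_{h\ge0}\gamma^h\log\frac1{\pi_0(X_h,a^*(X_h))}\,\Big|\,X_0=x\Big],\qquad \kappa=\frac{(1-\gamma)K}{\log(1/\gamma)},\qquad \alpha=\min\Big\{1,\frac2{1+\kappa}\Big\}.$$
For the uniform initial policy, $K=H\log m$ and $\alpha$ is the exponent in the abstract.

**Theorem 1.** *Consider the softmax actor with any critic, in any MDP. Let $\varepsilon>0$ satisfy $\bar\varepsilon:=e^K\varepsilon\le1/e$. If $0<T\le1/\bar\varepsilon$ and $\varepsilon_t\le\varepsilon$ on $[0,T]$, then*
$$J^*-J(\pi_T)\le\frac{K+1}T+C_0\,(H+K)^5\log^4(1/\bar\varepsilon)\;\bar\varepsilon^{\,\alpha},$$
*where $C_0$ is a universal constant.*

*Proof.* We outline the argument here and give the details in Appendix A. To each path of the optimal policy we attach a *promised value*. It starts near $V^*$ and is lowered as critic errors accumulate. While the current policy falls short of the promise, the optimal action remains likely, so the on-policy error controls the critic there. Once the promise is met, the optimal action is no longer needed, because a value can decrease only by the accumulated squared error. Paths that become too unlikely at time $t$ are abandoned at a cost of order $1/t$. A supermartingale bounds the probability of these paths and yields the exponent. □

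Taking $T=1/\bar\varepsilon$ gives a loss of $\tilde O(\varepsilon^\alpha)$, which the DEV critic retains at all later times. The factor $e^K$ in $\bar\varepsilon$ costs little, since $e^{\alpha K}\le\gamma^{-2H}\le16$ for $\gamma\ge1/2$.

For the uniform start, the loss is nearly linear in $\varepsilon$ when $\gamma\le1/m$, and the exponent tends to zero as $\gamma\to1$. The next result shows that deliberate exploration cannot improve this exponent.

**Proposition 2.** *Fix $\gamma$, $m$ and $0<\varepsilon<1$, and let $\alpha$ be the exponent for the uniform start. Consider any deterministic method that adaptively submits finitely many policies and then outputs a policy. For each submitted policy it receives only an advantage estimate with on-policy root mean square error at most $\varepsilon$. For some MDP and some valid answers, its output $\pi$ satisfies $J^*-J(\pi)\ge\gamma\varepsilon^\alpha/3$.*

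*Proof.* See Appendix A. □

### Global Optimality with State Coverage

We now assume, as Kakade and Langford (2002) do, that $\mu$ covers the states visited by the optimal policy. We assume nothing about coverage of actions along the iterates.

**Theorem 3.** *Suppose that $d^*\le C\mu$. For any critic and any $T>0$:*

*(a) The softmax actor satisfies*
$$J^*-J(\pi_T)\le\frac{K+1}{T}+3(K+1)H^4Ce^K\int_0^T\varepsilon_t^2\,dt.$$

*(b) The inverse-square actor, started from the uniform policy, satisfies*
$$J^*-J(\pi_T)\le\frac{8H\sqrt m}{T}+33H^6mC\int_0^T\varepsilon_t^2\,dt.$$

*If $\varepsilon_t\le\varepsilon$ throughout, optimizing $T$ gives the respective bounds*
$$4(K+1)H^2\sqrt C\,e^{K/2}\,\varepsilon\qquad\text{and}\qquad33H^{7/2}m^{3/4}\sqrt C\,\varepsilon.$$

*Proof.* See Appendix A. □

For the uniform start, $e^{K/2}=m^{H/2}$. Example 1 shows that this factor is needed, up to a polynomial in $m$ and $H$, even when the features are uniformly accurate for all policies.

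**Proposition 4.** *In Example 1, let $H\ge32$ and $\eta=e^4\sqrt H\,m^{1-H/2}$. Then $d^*\le4\mu$, and the features represent the advantage of every policy with uniform error at most $110H^{3/2}m^{1-H/2}$. Nevertheless, the softmax actor with the DEV critic and $\omega_0=0$ has $J^*-J(\pi_t)\ge1/5$ for all $t$.*

*Proof.* See Appendix A. □

Scaling the rewards down scales the error and the loss alike, so the same ratio occurs for arbitrarily small errors. On this example, Theorem 3(b) shows that the inverse-square actor with reweighted DEV ends with a loss exponentially small in $H$.

## 4 Applications

### A Sampled Actor-Critic with Reweighted DEV

Theorem 3 allows any critic, so sampling and discretization errors can be included in $\varepsilon_t$. Let $\|\phi\|_2\le1$ and $B\ge H$. Use the inverse-square actor with $\omega_0=0$, and perform iteration $k$ as follows.

1. Draw $N$ independent triples $(X,A,G)$ by running the current policy $\pi$. Here $X\sim d^\pi$, $A\sim\pi(X)$, and $G$ sums the rewards from $(X,A)$ onward, stopping with probability $1-\gamma$ after each step.
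2. Starting from $\theta=0$, process each triple with the update
$$\theta\leftarrow\mathrm{Proj}_{\|\theta\|_2\le B}\Big[\theta+\frac{1}{5\sqrt N}\,\psi(X,A)\big(G-\phi(X,A)^\top\theta\big)\Big].$$
3. Let $\theta_k$ be the average of the $N$ points at which updates were evaluated, and set $\omega_{k+1}=\omega_k+\beta\theta_k$.

**Corollary 5.** *Suppose that $d^*\le C\mu$ and that, for every $\omega$, some $\theta$ with $\|\theta\|_2\le B$ has on-policy error at most $\varepsilon$. Take*
$$N\ge\frac{100B^4}{\varepsilon^4},\qquad \beta\le\frac{\varepsilon^2}{96B^3H},\qquad T=\Big(\frac{8}{99H^5\sqrt m\,C\varepsilon^2}\Big)^{1/2},$$
*with $T/\beta$ an integer. After $T/\beta$ iterations, the last policy satisfies $\mathbb E[J^*-J(\pi)]\le57H^{7/2}m^{3/4}\sqrt C\,\varepsilon$.*

*Proof.* See Appendix A. □

The algorithm uses polynomially many samples. It learns no state-value function, inverts no matrix and takes no off-policy action.

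### Other Policies and State Weightings

For any smooth policy class, natural gradient ascent satisfies $\partial_t\log\pi_t=\theta_t^\top\nabla_\omega\log\pi_t$. The right-hand side is the compatible critic of Sutton et al. (2000). This is (1) for softmax with $F_t=\log\pi_t$. Under the regularity assumed in (1), Theorems 1 and 3(a) therefore apply to nonlinear policies.

Melo (2011) weights states by an invariant measure $\mu_t$ of the current policy. Both inequalities of Theorem 3 remain valid if $\mu_t$ replaces $d_t$ in (3) and the coverage assumption becomes $d^*\le C\mu_t$ for all $t$. We do not claim that $J(\pi_t)$ is monotone with this weighting.

## 5 Discussion

We have shown that on-policy accuracy of the advantage suffices for global near-optimality, and we have identified its price. Without coverage, natural actor-critic already attains the best possible exponent. With state coverage, softmax can amplify the error exponentially, whereas the inverse-square actor cannot.

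The form of (4) matters for the second result. A compatible critic is linear in the score $\psi$ and yields the Fisher natural gradient, whose tabular flow does not depend on the parameterization. The DEV critic uses $\psi$ only as an eligibility vector and remains linear in $\phi$. The two coincide for softmax. For the inverse-square actor, (4) changes the geometry of the update while preserving monotone improvement.

The closest earlier work is that of Li and Lan (2023). In tabular problems, they showed that policy mirror descent keeps optimal actions likely without explicit exploration, and that a Tsallis divergence gives a mild dependence on the horizon. The idea of using such an actor for this purpose is theirs. Hu, Ji, and Telgarsky (2022) use a related implicit bias in linear MDPs. These arguments control the critic at every state. Under a mean square bound, optimal actions can be lost at some states however small the error is, and the promised values of Lemma 7 are designed to handle this.

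Other approaches secure exploration through entropy regularization (Cayci, He, and Srikant 2024) or an exploratory compatible regression (arXiv:2612.38297). In contextual bandits, heavy-tailed action probabilities are known to convert on-policy squared error into regret (Foster and Rakhlin 2020). Our proofs also build on the statewise mirror-descent argument of Even-Dar, Kakade, and Mansour (2009) and Agarwal et al. (2021). The moment bound (10) is a discounted variant of Khas'minskii's (1959) lemma.

Several questions remain. We have not optimized the polynomial and logarithmic factors or the sample size in Corollary 5. Our lower bounds concern the uniform start. We also do not know whether a fully incremental version satisfies the same guarantees.

## A Proofs

### Two Differential Inequalities

Define the error seen from a state, and its accumulation over time, by
$$D_t(x)=\mathbb E_{\pi_t}\Big[\sum_{h\ge0}\gamma^hs_t(X_h)^2\,\Big|\,X_0=x\Big],\qquad \mathcal E_t(x)=\int_0^tD_s(x)\,ds.$$
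Then $s_t^2\le D_t$ and $\mathbb E_\mu D_t=H\varepsilon_t^2$. Writing $a^*$ for $a^*(x)$, let
$$\ell_t(x)=-\log\pi_t(x,a^*),\qquad\Lambda(\ell)=e^\ell$$
for softmax, and
$$\ell_t(x)=2\pi_t(x,a^*)^{-1/2}+2\sum_a\pi_t(x,a)^{1/2}-4,\qquad\Lambda(\ell)=(2+\ell/2)^3$$
for inverse-square. In both cases $\ell_t\ge0$.

**Lemma 6.** *For each $x$, the function $V_t(x)+\mathcal E_t(x)/4$ is nondecreasing in $t$, and*
$$\dot\ell_t(x)\le-A_t(x,a^*)+\sqrt{\Lambda(\ell_t(x))D_t(x)}.\tag{5}$$
*With the DEV critic, $J(\pi_t)$ is nondecreasing.*

*Proof.* Differentiating the Bellman equation gives
$$\dot V_t(x)=\mathbb E_{\pi_t}\Big[\sum_h\gamma^h\sum_a\dot\pi_t(X_h,a)Q_t(X_h,a)\,\Big|\,X_0=x\Big].$$
Put $f=Q_t-\langle Q_t\rangle$. By (2), $\sum_a\dot\pi_tQ_t=\sum_ag_t(f+e_t)f\ge-s_t^2/4$, which proves the first claim.

For the DEV critic, $\dot\pi_t=\pi_t\psi^\top\theta$. By (4), the $d_t$-average of $\sum_a\dot\pi_tQ_t$ equals that of $\sum_a\dot\pi_t\hat Q_t=\sum_ag_t(\hat Q_t-\langle\hat Q_t\rangle)^2\ge0$. This proves the last claim.

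For both actors, (2) gives
$$\dot\ell_t=\sum_a\pi_t\hat Q_t-\hat Q_t(x,a^*)=-A_t(x,a^*)+\sum_a\pi_te_t-e_t(x,a^*).$$
For softmax, $\sum_a\pi_te_t=0$ and $|e_t(x,a^*)|\le e^{\ell_t/2}s_t$. For inverse-square, put $U=\pi_t(x,a^*)^{-1/2}$ and $S=\sum_a\pi_t^{1/2}\ge1$. By Cauchy–Schwarz, the two error terms total at most
$$(S^{1/2}+U^{3/2})s_t\le(S+U)^{3/2}s_t=\sqrt{\Lambda(\ell_t)}\,s_t.\qquad\square$$

### Promised Values

For either actor, let $k(x)=\mathbb E_*[\sum_h\gamma^h\ell_0(X_h)\mid X_0=x]$ and $K=\sup_xk(x)$. Fix $T>0$, an integer $n\ge1$ and a slack $\Delta>0$. Set
$$\bar K=K+\Delta,\qquad c=\Lambda(\bar K)\bar KH^2/\Delta^2,\qquad b(t)=\min\{H,\bar K/t\},\qquad b(0)=H.$$

A *path of depth $h$* is a sequence $\xi=(x_0,\dots,x_h)$, and $x$ denotes its last state. We write $\xi'$ for its random extension by one transition under $a^*$, and $\mathbb E'$ for the expectation over that transition. Each path of depth less than $n$ is given a measurable *deadline* $\tau(\xi)\in[0,T]\cup\{\infty\}$. Throughout, $t\in[0,T]$.

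**Lemma 7.** *There are times $\sigma(\xi)\le\tau(\xi)$ for paths of depth less than $n$, and absolutely continuous functions $t\mapsto u_t(\xi)$ for paths of depth at most $n$, with the following properties.*

*(a) $0\le u_t(\xi)\le k(x)+\Delta$, and $0\le\dot u_t(\xi)\le b(t)$ almost everywhere.*

*(b) For $t\le\sigma(\xi)$,*
$$\ell_t(x)+u_t(\xi)\le\ell_0(x)+\Delta/H+\gamma\mathbb E'u_t(\xi')\le\bar K.$$

*(c) Let $\xi_h=(X_0,\dots,X_h)$, $\tau_h=\tau(\xi_h)$ and $T_h=\min\{T,\sigma(\xi_0),\dots,\sigma(\xi_{h-1})\}$. Then*
$$J^*-J(\pi_T)\le\frac{\bar K}T+\gamma^nH+\mathbb E_*\sum_{h<n}\gamma^h\Big[(c+\tfrac14)\mathcal E_{T_h}(X_h)+b(\tau_h)\mathbf 1\{\tau_h\le T_h\}\Big].\tag{6}$$

*Proof.* By backward induction on depth, we construct bounded promised values $W_t(\xi)\le H$ that are nonincreasing and right-continuous in $t$. We then put
$$v_t(\xi)=W_t(\xi)-V_t(x),\qquad u_t(\xi)=\int_0^t v_s(\xi)_+\,ds.$$
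At depth $n$, take $W=0$, so that $u=0$. At smaller depths, define
$$R_t=c\,\mathcal E_t(x)+b(\tau(\xi))\mathbf 1\{t\ge\tau(\xi)\},$$
$$\sigma(\xi)=\inf\big\{t:\ r(x,a^*)+\gamma\mathbb E'W_t(\xi')-\mathcal E_t(x)/4-R_t\le V_t(x)\big\},$$
$$W_t(\xi)=r(x,a^*)+\gamma\mathbb E'W_{t\wedge\sigma(\xi)}(\xi')-\mathcal E_t(x)/4-R_t,\tag{7}$$
with $\inf\emptyset=\infty$. These objects are measurable, by monotonicity and right-continuity in $t$. We now drop the arguments $\xi$ and $x$. By Lemma 6, $v_t+R_t$ is nonincreasing. Hence $v_t$ is nonincreasing, and $v_t>0$ exactly when $t<\sigma$.

*Step 1: two estimates before $\sigma$.* For $s<\sigma$, (7) gives
$$A_s(x,a^*)=v_s-\gamma\mathbb E'v_s(\xi')+\mathcal E_s/4+R_s\ge v_s-\gamma\mathbb E'v_s(\xi')_++c\,\mathcal E_s.\tag{8}$$
For $s\le t<\sigma$, we have $v_s\ge v_t+R_t-R_s\ge c(\mathcal E_t-\mathcal E_s)$. Integrating over $s$ gives
$$c\,t\,\mathcal E_t\le u_t+c\int_0^t\mathcal E_s\,ds.\tag{9}$$

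*Step 2: proof of (a) and (b).* Let $\delta=\Delta/(2H)<\bar K$. By the induction hypothesis and the Bellman equation for $k$,
$$\ell_0+2\delta+\gamma\mathbb E'u_t(\xi')\le k(x)+\Delta\le\bar K.$$
Suppose that $t<\sigma$ and that $\ell_s\le\bar K$ on $[0,t]$. Integrating (5), with (8) and Cauchy–Schwarz, gives
$$\ell_t+u_t+c\int_0^t\mathcal E_s\,ds\le\ell_0+\gamma\mathbb E'u_t(\xi')+\sqrt{\Lambda(\bar K)\,t\,\mathcal E_t}.$$
The square root is at most $\delta+\Lambda(\bar K)t\mathcal E_t/(4\delta)=\delta+(\delta/\bar K)\,c\,t\,\mathcal E_t$. By (9),
$$\ell_t+u_t\le\ell_0+\gamma\mathbb E'u_t(\xi')+\delta+\delta u_t/\bar K\le\bar K-\delta+\delta u_t/\bar K.$$
Since $\ell_t\ge0$, this forces $u_t\le\bar K$. Substituting that bound into the middle expression gives (b) at time $t$.

We now remove the supposition on $\ell_s$. We have $\ell_0\le K<\bar K$. If $\ell$ first reached $\bar K$ at some $t<\sigma$, then $u_t>0$, contradicting (b) at that time. Thus (b) holds for all $t<\sigma$, and at $t=\sigma$ by continuity. It is trivial if $\sigma=0$.

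It follows that $u_t\le k(x)+\Delta$ up to $\sigma$, after which $u_t$ is constant. Since $v_t$ is nonincreasing and at most $H$, we get $v_t\le\min\{H,u_t/t\}\le b(t)$. This proves (a).

*Step 3: deadlines are met.* Let $\tau\le T$. If $\tau=0$, then $R_0=H$ and $v_0\le0$. If $\tau>0$, then $v_\tau+b(\tau)\le v_s\le b(s)$ for all $s<\tau$. Letting $s\uparrow\tau$ gives $v_\tau\le0$. In both cases $\sigma\le\tau$.

*Step 4: proof of (c).* We have $V_T(X_0)\ge W_T(\xi_0)-\bar K/T$. Unrolling (7) gives
$$\mathbb E_*W_T(\xi_0)=\mathbb E_*\sum_{h<n}\gamma^h\Big[r(X_h,a^*)-(c+\tfrac14)\mathcal E_{T_h}(X_h)-b(\tau_h)\mathbf 1\{\tau_h\le T_h\}\Big].$$
The reward terms sum to at least $J^*-\gamma^nH$. □

### State Coverage (Theorem 3)

Take $\tau\equiv\infty$ in (6), bound $T_h$ by $T$, and let $n\to\infty$. Coverage gives
$$\mathbb E_*\sum_h\gamma^hD_t(X_h)=H\,\mathbb E_{d^*}D_t\le HC\,\mathbb E_\mu D_t=H^2C\varepsilon_t^2.$$
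The same line holds for the invariant weighting of Section 4, because then $\mathbb E_{\mu_t}D_t=H\varepsilon_t^2$. Therefore
$$J^*-J(\pi_T)\le\bar K/T+(c+\tfrac14)H^2C\int_0^T\varepsilon_t^2\,dt.$$

For (a), take $\Delta=1$. Then $c+\frac14\le3(K+1)H^2e^K$.

For (b), $K=4H(\sqrt m-1)$, and we take $\Delta=4H\sqrt m$. Then $\bar K\le8H\sqrt m$ and $\Lambda(\bar K)\le(4H\sqrt m)^3$, so $c\le32H^4m$. □

### No Coverage (Theorem 1)

Set
$$\zeta=\log(1/\bar\varepsilon)\ge1,\qquad\Delta=1/\zeta,\qquad n=\lceil H\zeta\rceil,\qquad K'=K+2\Delta,$$
$$q=\min\{1,H\log(1/\gamma)/K'\},\qquad\alpha'=\frac{2q}{1+q}\le1.$$
Since $H\log(1/\gamma)\ge1$, we have $K'/(H\log(1/\gamma))\le\kappa+2\Delta$. Hence $\alpha'\ge\alpha-4\Delta$ and $\bar\varepsilon^{\alpha'}\le e^4\bar\varepsilon^{\alpha}$. Define
$$L_t(\xi_h)=\prod_{j<h}\frac1{\pi_t(X_j,a^*)},\qquad M_t=\frac{\bar\varepsilon^{\,\alpha'-2}}{\max\{1,t\}},\qquad\tau(\xi)=\inf\{t\le T:L_t(\xi)>M_t\}.$$
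Note that $M_t\ge1$ on $[0,T]$. We apply Lemma 7 with these deadlines and bound the two sums in (6).

*Step 1: accumulated errors.* Let $h\ge1$ and $t<T_h$. Then $t<\sigma(\xi_{h-1})\le\tau(\xi_{h-1})$, so $L_t(\xi_{h-1})\le M_t$ and $\ell_t(X_{h-1})\le\bar K$. Thus $L_t(\xi_h)\le e^{\bar K}M_t$, which also holds for $h=0$. By a change of measure,
$$\gamma^h\mathbb E_*\big[D_t(X_h)/L_t(\xi_h)\big]\le\gamma^h\mathbb E_{\pi_t}D_t(X_h)\le H\varepsilon^2.$$
Consequently,
$$\mathbb E_*\sum_{h<n}\gamma^h\mathcal E_{T_h}(X_h)\le nHe^{\bar K}\varepsilon^2\int_0^TM_t\,dt\le nHe^{\bar K-2K}(1+\zeta)\,\bar\varepsilon^{\alpha'}.$$
Here $c=e^{\bar K}\bar KH^2\zeta^2$ and $\bar K\le K+1$. The first sum in (6) is therefore $O((H+K)^5\zeta^4\bar\varepsilon^{\alpha'})$.

*Step 2: a moment bound at a fixed time.* Define
$$y_t(\xi)=k(x)+2\Delta-u_t(\xi),\qquad\bar\ell_t(\xi)=y_t(\xi)-\gamma\mathbb E'y_t(\xi'),\qquad\bar L_t(\xi_h)=\exp\sum_{j<h}\bar\ell_t(\xi_j).$$
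By Lemma 7(a), $\Delta\le y_t\le K'$. By Lemma 7(b), $\bar\ell_t(\xi)\ge\ell_t(x)\ge0$ when $t\le\sigma(\xi)$. In particular, $L_t(\xi_h)\le\bar L_t(\xi_h)$ when $t\le T_h$.

We claim that
$$ze^{q(y-z)}\le y\qquad\text{whenever }0\le z\le y\le K'\text{ and }z\le\gamma K'.$$
It suffices to prove this for $q_0=H\log(1/\gamma)/K'\ge q$. The function $f(s)=se^{-q_0s}$ increases and then decreases, and $f(\gamma K')=f(K')$. It is therefore increasing on $[0,\gamma K']$ and at least $f(\gamma K')$ on $[\gamma K',K']$. This gives $f(z)\le f(y)$, which is the claim.

For $t\le\sigma(\xi_h)$, apply the claim with $y=y_t(\xi_h)$ and $z=\gamma\mathbb E'y_t(\xi_h')$. Since $T_{h+1}\le T_h$ is determined by $\xi_h$, the sequence
$$\gamma^h\mathbf 1\{t\le T_h\}\,\bar L_t(\xi_h)^q\,y_t(\xi_h)$$
is a supermartingale in $h$ under $\mathbb E_*$. Hence
$$\gamma^h\,\mathbb E_*\big[\mathbf 1\{t\le T_h\}\bar L_t(\xi_h)^q\big]\le K'/\Delta.\tag{10}$$

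*Step 3: abandoned paths.* By Lemma 7(a), $\log\bar L_t(\xi_h)$ increases in $t$ at rate at most $nb(t)$. Choose a grid $0=t_0<\dots<t_I=T$ with $n\int_{t_i}^{t_{i+1}}b(t)\,dt\le1$ for each $i$. This is possible with $I\le1+n(H+\bar K\zeta)$.

Suppose that $\tau_h\le T_h$ and $\tau_h\in[t_i,t_{i+1}]$. Then $t_i\le T_h$ and, by continuity,
$$M_{\tau_h}\le L_{\tau_h}(\xi_h)\le\bar L_{\tau_h}(\xi_h)\le e\,\bar L_{t_i}(\xi_h).$$
Also $b(t)M_t^{-q}\le(H+\bar K)\bar\varepsilon^{\alpha'}$ for every $t$, because $q\le1$ and $q(2-\alpha')=\alpha'$. Therefore
$$b(\tau_h)\mathbf 1\{\tau_h\le T_h\}\le e\,(H+\bar K)\,\bar\varepsilon^{\alpha'}\sum_{i<I}\mathbf 1\{t_i\le T_h\}\bar L_{t_i}(\xi_h)^q.$$
By (10), the second sum in (6) is at most
$$e\,nI(H+\bar K)K'\zeta\,\bar\varepsilon^{\alpha'}=O\big((H+K)^5\zeta^4\bar\varepsilon^{\alpha'}\big).$$
Finally, $\gamma^nH\le H\bar\varepsilon$, and all implied constants are universal. □

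### Optimality of the Exponent (Proposition 2)

Fix an integer $n\ge0$ and a prize $R\in(0,1]$. The states are the pairs $(w,h)\in[0,1]\times\{0,\dots,n\}$ and an absorbing state with zero reward. The initial state is $(w,0)$ with $w$ uniform. Each pair has one correct action. It leads to $(w,h+1)$ if $h<n$, and pays $R$ and leads to absorption if $h=n$. Every other action leads to absorption, and all other rewards are zero. Thus $J^*=R\gamma^n$.

Answer every query with the zero function. This fixes a finite list of policies, including the output. Partition $[0,1]$ into equal intervals, and draw the correct actions uniformly and independently for each interval and each $h$. For a fixed policy, $J(\pi)$ is an average of independent bounded variables with mean $R\gamma^nm^{-n-1}$. By Chebyshev's inequality, for a fine enough partition some draw gives
$$J(\pi)\le\tfrac43R\gamma^nm^{-n-1}\le\tfrac23R(\gamma/m)^n$$
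for every policy on the list. The output then loses at least $R\gamma^n/3$.

At step $h\le n$, we have $0\le Q^\pi\le R\gamma^{n-h}$ and $\gamma^h\mathbb E_\pi Q^\pi(X_h,A_h)=J(\pi)$. The squared error of the zero answer is therefore at most
$$(1-\gamma)\sum_{h\le n}\gamma^h\mathbb E_\pi Q^\pi(X_h,A_h)^2\le RJ(\pi)\le R^2(\gamma/m)^n.$$
If $\alpha=1$, take $n=0$ and $R=\varepsilon$. Otherwise, take $R=1$ and the least $n$ with $(\gamma/m)^n\le\varepsilon^2$, so that $\gamma^n\ge\gamma\varepsilon^\alpha$. In both cases the answers are valid and the loss is at least $\gamma\varepsilon^\alpha/3$. □

### Exponential Amplification (Proposition 4)

For $H\ge32$, the stated $\eta$ is at most $1/(2H)$. Since $\mu$ is uniform on four states, $d^*\le4\mu$.

Write $p_i=\pi(x_i,1)$. In $x_1,\dots,x_4$, the value of action 1 exceeds that of the other actions by
$$G=\gamma H(p_2-\gamma),\qquad1,\qquad0,\qquad-H\eta,$$
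respectively, and $|G|\le H$. The parameter $\theta=(G,1)$ reproduces the first three gaps and misses the last by at most $2H\eta\le110H^{3/2}m^{1-H/2}$. This proves the approximation claim.

The features are supported on disjoint sets of states, and $d^\pi(x_1)=d^\pi(x_4)$. Thus (4) gives $\dot\omega_2=1$ and
$$\dot\omega_1=\frac{wG-w'H}{w+w'}\le G,\qquad w=p_1(1-p_1),\quad w'=\eta^2p_4(1-p_4).$$
Since $p_2=e^t/(e^t+m-1)$, integration yields
$$\omega_1(t)\le\gamma H\Big[\log\frac{e^t+m-1}m-\gamma t\Big].$$
At the time when $p_2=\gamma$, the bracket equals
$$-\gamma\log(\gamma m)-(1-\gamma)\log\frac{(1-\gamma)m}{m-1}\le-\gamma\log m+\frac{1+\log H}H.$$
Using $\gamma^2H\ge H-2$, we obtain at that time
$$\omega_1\le-(H-2)\log m+1+\log H=2\log\eta-7.$$
Whenever $\omega_1\le2\log\eta-7$,
$$w/w'\le4\eta^{-2}e^{(1-\eta)\omega_1}\le4e^{2/e}e^{-7/2}<1/3,$$
and so $\dot\omega_1\le-H/2$. Hence $p_1\to0$, and the loss at $x_1$ tends to $\gamma H(1-\gamma)=\gamma$. Since $J(\pi_t)$ is nondecreasing, $J^*-J(\pi_t)\ge\gamma/4\ge1/5$ for all $t$. □

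### The Sampled Algorithm (Corollary 5)

We use the following standard bound (Nemirovski et al. 2009). Run projected stochastic gradient descent on a convex function over a ball of radius $B$, starting at the center. If the gradient estimates are unbiased with second moment at most $S^2$, and the step is $B/(S\sqrt N)$, then the average of $N$ iterates has expected excess value at most $BS/\sqrt N$.

For a fixed policy, the squared error (3) is convex in $\theta$, and $2\psi(\phi^\top\theta-G)$ is an unbiased estimate of its gradient. Since $\|\psi\|_2\le2$ and $\mathbb EG^2\le2H^2$, we may take $S=10B$. Hence
$$\mathbb E\,\varepsilon_{k\beta}^2\le\varepsilon^2+10B^2/\sqrt N\le2\varepsilon^2.$$

Interpolate the iterates by setting $\hat Q_t=\phi^\top\theta_k$ on $[k\beta,(k+1)\beta)$. On this interval, let $f_t=\hat Q_t-Q_t-f_0$, where $f_0(x)$ is the centering term of (3) at time $k\beta$. Then $|f_t|\le4B$ and $\varepsilon_t^2\le\mathbb E_{d_t}\sum_ag_tf_t^2$, with equality at $t=k\beta$. From (2),
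$$\|\dot\pi_t(x)\|_1\le2B,\qquad\|\dot g_t(x)\|_1\le3B,\qquad\|\dot d_t\|_1\le2BH,\qquad|\dot Q_t|\le2BH^2.$$
The upper bound on $\varepsilon_t^2$ therefore has derivative at most $16B^2(2BH+3B)+16B^2H^2\le96B^3H$. It follows that $\mathbb E\varepsilon_t^2\le3\varepsilon^2$ for all $t\le T$. Theorem 3(b) holds on every sample path, and taking expectations gives the result. □
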